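\documentclass{ifacconf}
\usepackage{natbib}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath}

\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\inner}[2]{\langle#1,#2\rangle}
\newcommand{\SO}{\mathrm{SO(3)}}

\begin{document}

\begin{frontmatter}

\title{A sharp speed limit for a global observer of attitude and gyro biases}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{keyword}
Attitude estimation; nonlinear observer; gyro bias; persistent excitation; convergence rate.
\end{keyword}

\begin{abstract}
The observer of Martin and Sarras estimates attitude and constant gyro biases from two or more non-collinear vectors. It is known to converge globally when the angular velocity $\omega$ is bounded. We replace this assumption by a necessary and sufficient one. With exact measurements and any positive scalar gains, the observer converges globally along all motions with $\abs{\omega(t)}\le w(t)$ if and only if $\sum\tau_n^3=\infty$, where $\tau_n$ is the time the integral of $1+w$ takes to go from $n$ to $n+1$. We also characterize the motions for which convergence is uniform, and find the worst-case half-life of the error up to constant factors. Finally, when all the sensors have square-integrable errors, the same series decides whether any estimator at all can recover the biases along all motions with $\abs\omega\le1+w$. The positive half of this last result uses a larger estimator.
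\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec:intro}

Two independent directions measured on board a rigid body determine its attitude. A rate gyro makes it possible to filter these measurements, provided its bias is estimated as well. Fast rotation makes this harder. The bias is fixed in the body, so its effect in inertial axes may average out before it becomes visible. This paper determines how fast the body may rotate before the bias is lost.

Attitude estimators are usually classified as algebraic methods, stochastic filters and nonlinear observers, see~\cite{Crassidis2007}. We are concerned with the last class, which has two main branches.

Observers of the first branch evolve on $\SO$. The complementary filter of~\cite{Mahony2008} converges almost globally, and the hybrid design of~\cite{Berkane2017} globally exponentially. Recent work such as~\cite{Melis2026} treats scalar measurements.

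Observers of the second branch evolve in a Euclidean space, following~\cite{Batista2012}. Our starting point is the nine-state observer of~\cite{MartinSarras2017a}. Their Theorem~1 gives uniform global asymptotic stability and local exponential stability, for all positive gains and bounded~$\omega$. The case of one vector is treated under an excitation condition in~\cite{MartinSarras2018}. Global exponential convergence has been obtained with other observers: by dynamic scaling in~\cite{MartinSarras2017b}, with twelve states and bounded $\omega$ in~\cite{ChangLee2018}, and with a gain adapted to a speed bound in~\cite{EspindolaTang2022}. These results are sufficient conditions for convergence. To our knowledge, the limit that the speed of rotation sets on bias estimation has not been determined, for this observer or in general.

We prove four results, all for a constant bias and constant reference vectors that are not all collinear. The first three concern the unmodified observer of~\cite{MartinSarras2017a}, with exact measurements and arbitrary positive scalar gains.
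\begin{itemize}
\item The attitude estimate converges along every motion. The bias estimate converges along all motions with $\abs\omega\le w$ if and only if $\sum\tau_n^3=\infty$ (Theorem~\ref{th:main}). The bound $w$ is any nonnegative locally integrable function.
\item For a given motion, the conclusion of the original theorem holds if and only if the low-pass filtered attitude matrix is persistently exciting (Theorem~\ref{th:uniform}).
\item Under a constant bound $\bar w$, the worst-case time to halve an error of size $\rho$, measured by its energy, is of exact order $1+\bar w^2+\rho^2$ (Theorem~\ref{th:rate}).
\item With square-integrable sensor errors, some estimator recovers the bias along all motions with $\abs\omega\le1+w$ if and only if $\sum\tau_n^3=\infty$ (Theorem~\ref{th:noise}). Here the impossibility covers every design, including those cited above, and the limit is attained by a larger estimator.
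\end{itemize}
For instance, the observer converges for any body driven with bounded power, but it fails for a spin-up at constant torque.

Several ingredients are borrowed. The error coordinates and the energy function come from~\cite{MartinSarras2016,MartinSarras2017a}. The linearized error system is of the type studied by~\cite{MorganNarendra1977}, and Theorem~\ref{th:uniform} is a global nonlinear counterpart of their excitation criterion. A series of the same kind, with squares in place of cubes, governs the strongly damped linear oscillator, see~\cite{Hatvani1995}. The filters of section~\ref{sec:noise} are standard in adaptive observers, see~\cite{Kreisselmeier1977,Zhang2002}, and regressions for the gyro bias are used in~\cite{Yi2023}. What is new in that section is the exact range of speeds over which estimation is possible.

Section~\ref{sec:model} sets up the model. Section~\ref{sec:observer} analyzes the observer, and section~\ref{sec:noise} treats noisy measurements. Section~\ref{sec:examples} works out the case of increasing speeds.

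\section{The design model}\label{sec:model}

A \emph{motion} is a locally absolutely continuous map $R:[0,\infty)\to\SO$. Its angular velocity $\omega$ in body axes is locally integrable and is defined by
\[
\dot R=R\omega_\times,\qquad \omega_\times x:=\omega\times x .
\]
Relations involving derivatives hold almost everywhere. The angular velocity in inertial axes is $\Omega:=R\omega$.

Let $a_1,\dots,a_p\in\mathbb R^3$ be constant vectors, with $a_1,a_2$ independent. Except in section~\ref{sec:noise}, the sensors deliver exactly
\[
\alpha_j:=R^Ta_j,\qquad \omega_m:=\omega+b,
\]
where the bias $b$ is constant and unknown. Notice that $\dot\alpha_j=\alpha_j\times\omega$.

A \emph{speed profile} is a locally integrable function $w\ge0$ on $[0,\infty)$. Define $t_n$, $I_n$ and $\tau_n$ for $n\ge0$ by
\[
\int_0^{t_n}(1+w)=n,\quad I_n:=[t_n,t_{n+1}],\quad \tau_n:=t_{n+1}-t_n .
\]
Then $0<\tau_n\le1$ and $t_n\to\infty$. At high speed, $\tau_n$ is essentially the time needed to turn through one radian. The condition we study is
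\begin{equation}\label{eq:series}
\sum_{n\ge0}\tau_n^3=\infty .
\end{equation}

We write $\abs\cdot$ for Euclidean and operator norms, and $\norm\cdot_I$ for the $L^2$ norm on an interval $I$. The index is dropped when $I$ is clear. We often use the following fact. If $\inner{x}{\dot x}\le-\kappa\abs x^2+\abs x\abs f$ on an interval starting at $s$, with $\kappa>0$, then
\[
\abs{x(t)}\le\exp(-\kappa(t-s))\abs{x(s)}+\int_s^t\exp(-\kappa(t-t'))\abs f\,dt' .
\]
By the inequalities of Young and Cauchy--Schwarz,
\begin{equation}\label{eq:filter}
\norm x\le\frac{\abs{x(s)}}{\sqrt\kappa}+\frac{\norm f}{\kappa},\qquad
\sup\abs x\le\abs{x(s)}+\frac{\norm f}{\sqrt\kappa}.
\end{equation}
Moreover $x\to0$ if the interval is $[s,\infty)$ and $f\in L^2$.

\section{The observer}\label{sec:observer}

For constant gains $k_j,l_j>0$, the observer is
\begin{align}
\dot{\hat\alpha}_j&=\hat\alpha_j\times(\omega_m-\hat b)-k_j(\hat\alpha_j-\alpha_j),\label{eq:obs1}\\
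\dot{\hat b}&=\textstyle\sum_jl_j\,\hat\alpha_j\times\alpha_j .\label{eq:obs2}
\end{align}
Set $E_j:=R(\hat\alpha_j-\alpha_j)$, $e:=\hat b-b$ and $u:=Re$. The vector $E:=(E_j)_j$ lies in $(\mathbb R^3)^p$, which we equip with the inner product $\inner EF:=\sum_jl_j\inner{E_j}{F_j}$. For $x\in\mathbb R^3$, put
\[
Ax:=(x\times a_j)_j,\quad x\times E:=(x\times E_j)_j,\quad KE:=(k_jE_j)_j .
\]
The adjoint of $A$ is $A^*E=\sum_jl_j\,a_j\times E_j$. Since $a_1,a_2$ are independent, there is $\mu>0$ with
\[
\mu\abs x\le\abs{Ax}\le M\abs x,\qquad M^2:=\textstyle\sum_jl_j\abs{a_j}^2 .
\]
Let $k_-$ and $k_+$ be the smallest and largest $k_j$. The letters $c\in(0,1]$ and $C\ge1$ denote constants that depend only on the gains and the $a_j$, and may change from line to line.

Differentiating the errors gives
\begin{align}
\dot E&=Au+u\times E-KE,\label{eq:E}\\
\dot e&=-R^TA^*E .\label{eq:e}
\end{align}
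Equation~\eqref{eq:e} is equivalent to
\begin{equation}\label{eq:u}
\dot u=\Omega\times u-A^*E .
\end{equation}
Any locally integrable $\Omega$ comes from a motion, obtained by solving $\dot R=\Omega_\times R$. We may therefore build examples directly on \eqref{eq:E} and~\eqref{eq:u}.

The energy $V:=\abs E^2+\abs e^2$ satisfies $\dot V=-2\inner E{KE}$, so
\begin{equation}\label{eq:V}
2k_-\abs E^2\le-\dot V\le2k_+\abs E^2\le2k_+V .
\end{equation}
Hence every solution extends, forwards and backwards, to $[0,\infty)$, and a nonzero solution never vanishes.

\begin{thm}\label{th:main}
Let $k_j,l_j>0$, and let $w$ be a speed profile.
\begin{enumerate}
\item[(a)] For every motion, the origin of \eqref{eq:E}--\eqref{eq:e} is uniformly globally stable, and $E\to0$ along every solution.
\item[(b)] If $\abs\omega\le w$, then for all $N\ge0$ and $t\ge t_N$,
\[
V(t)\le V(0)\exp\Bigl(V(0)-c\sum_{n<N}\tau_n^3\Bigr).
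\]
\item[(c)] If $\sum\tau_n^3<\infty$, there are a motion with $\abs\omega=w$ and a solution for which $\abs e$ has a positive limit.
\end{enumerate}
Consequently, the origin is globally asymptotically stable for all motions with $\abs\omega\le w$ if and only if \eqref{eq:series} holds.
\end{thm}

The proof uses three lemmas. The first one measures the trace a bias leaves during one radian of rotation.

\begin{lem}\label{le:trace}
Let $I=[s,s+h]$, with $0<h\le1$ and $\int_I\abs\omega\le1$. Let $x:I\to\mathbb R^3$ and $G:I\to(\mathbb R^3)^p$ be absolutely continuous, with $\dot G=ARx+f$. Then
\[
h^{3/2}\max_I\abs x\le C\bigl(\norm G+h\norm f+\norm{\dot x}\bigr).
\]
\end{lem}

\begin{pf}
Let $v$ be a value of $x$ of maximal norm. Since $\abs{x-v}\le\sqrt h\,\norm{\dot x}$, we have $\dot G=ARv+g$ with $\norm g\le\norm f+Mh\norm{\dot x}$.

On $I$ the vector $Rv$ turns by an angle at most $1<\pi/3$. Hence $\inner{R(t)v}{R(s)v}\ge\abs v^2/2$. With $\varphi(t):=\sin(\pi(t-s)/h)$, this gives $\abs{\int_I\varphi Rv}\ge h\abs v/\pi$. On the other hand, integration by parts yields
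\[
A\int_I\varphi Rv=-\int_I\dot\varphi\,G-\int_I\varphi\,g .
\]
Therefore
\[
\frac{\mu h\abs v}{\pi}\le\frac{\pi}{\sqrt{2h}}\norm G+\sqrt{\frac h2}\,\norm g .
\]
Multiplying by $\sqrt h$ gives the claim.\qed
\end{pf}

\begin{lem}\label{le:decay}
For $I$ as in Lemma~\ref{le:trace}, every nonzero solution satisfies
\begin{equation}\label{eq:decay}
\log\frac{V(s)}{V(s+h)}+h^2\bigl(V(s)-V(s+h)\bigr)\ge ch^3 .
\end{equation}
\end{lem}

\begin{pf}
Put $\Delta:=V(s)-V(s+h)$, and assume first that $h^2V(s)\le1$. Apply Lemma~\ref{le:trace} with $G=E$, $x=e$ and $f=u\times E-KE$. Since $h\abs f\le(1+k_+)\abs E$ and $\abs{\dot e}\le M\abs E$, we get $h^3\max_I\abs e^2\le C\norm E^2$. At some point of $I$ we also have $\abs E^2\le\norm E^2/h$. As $V$ is nonincreasing, \eqref{eq:V} gives
\begin{equation}\label{eq:small}
h^3V(s+h)\le C\norm E^2\le C\Delta .
\end{equation}

In general, cut $I$ into $N:=\lceil h\sqrt{V(s)}\rceil$ equal pieces. Inequality~\eqref{eq:small} applies to each piece, and summing gives $h^3V(s+h)\le CN^2\Delta$. Since $N^2\le2(1+h^2V(s))$,
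\[
h^3V(s)=h^3V(s+h)+h^3\Delta\le C\bigl(1+h^2V(s)\bigr)\Delta .
\]
Divide by $V(s)$, and use $\Delta/V(s)\le\log\bigl(V(s)/V(s+h)\bigr)$.\qed
\end{pf}

The third lemma provides the counterexamples. It says that when \eqref{eq:series} fails, a vehicle with unit speed and turn rate at most $w/2$ can stay square-integrably close to a point.

\begin{lem}\label{le:steer}
If $\sum\tau_n^3<\infty$, there are a locally absolutely continuous unit vector $d(t)\in\mathbb R^3$ and a primitive $X$ of $d$ such that
\[
\abs{\dot d}\le w/2,\qquad X\in L^2(0,\infty),\qquad X\to0 .
\]
\end{lem}

\begin{pf}
Choose $n_0$ such that $\tau_n\le1/2$, hence $\int_{I_n}w\ge1/2$, for $n\ge n_0$. Put $s_n:=t_{n_0+13n}$ and $T_n:=s_{n+1}-s_n$. Then $\int_{s_n}^{s_{n+1}}w/2\ge\pi$ and $\sum T_n^3<\infty$.

Take $X(0)=0$ and $d$ constant on $[0,s_0]$. On $[s_n,s_{n+1}]$, keep $d$ constant if $X(s_n)=0$. Otherwise, move $d$ at speed $w/2$ along a shortest arc to $d_n:=-X(s_n)/\abs{X(s_n)}$, and then stop. The target is reached by time $s_{n+1}$.

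Let $n\ge1$ and $L_n:=T_{n-1}+T_n$. Suppose $\abs{X(s_n)}\ge2L_n$. As $X$ has unit speed, on $[s_{n-1},s_{n+1}]$ the vector $-X$ is nonzero and makes an angle at most $\pi/6$ with $d_n$. In particular, $d(s_n)=d_{n-1}$ is within $\pi/6$ of $d_n$, and so is $d(t)$ for $t\in[s_n,s_{n+1}]$. On this last interval the angle between $d$ and $-X$ is thus at most $\pi/3$, so $\frac{d}{dt}\abs X\le-1/2$.

If instead $\abs{X(s_n)}<2L_n$, then $\abs X\le3L_n$ on $[s_n,s_{n+1}]$. In both cases,
\[
\frac{d}{dt}\abs X^3+\frac32\abs X^2\le41L_n^2\quad\text{on }[s_n,s_{n+1}].
\]
Since $\sum T_nL_n^2\le\sum L_n^3<\infty$, integration gives $X\in L^2$. Being Lipschitz, $X$ tends to $0$.\qed
\end{pf}

\begin{pf}[of Theorem~\ref{th:main}]
(a) By~\eqref{eq:V}, $V$ is nonincreasing and $E\in L^2$. Equation~\eqref{eq:E} does not contain $\omega$, so $\dot E$ is bounded. Hence $E\to0$.

(b) Apply Lemma~\ref{le:decay} to $I_0,\dots,I_{N-1}$, bound $h^2$ by $1$, and sum.

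(c) We choose the motion so that the direction of $u$ follows the vector $d$ of Lemma~\ref{le:steer}. Let $\varepsilon\in(0,1/2)$. Take $s$ so large that $\sup_{t\ge s}\abs X$, $\norm X_{[s,\infty)}$ and the lengths of all the $I_n$ meeting $[s,\infty)$ are at most $\varepsilon$. Write $\lambda:=\abs u$, $q:=u/\lambda$ and $\delta:=q-d$. Solve \eqref{eq:E} and~\eqref{eq:u} from $E(s)=0$, $u(s)=d(s)$, with $\Omega$ replaced by the feedback
\[
\Omega_0:=d\times\dot d+\frac w2\,q\times d .
\]
This is a Carath\'eodory system, locally Lipschitz for $u\ne0$, and $\abs{\Omega_0}\le w$. Let $[s,T)$ be the maximal interval on which $\lambda>1/2$ and $\abs\delta<1$. There, \eqref{eq:V} gives $V\le1$ and $\norm E^2\le1/(2k_-)$.

We first bound $\delta$. From~\eqref{eq:u},
\[
\dot\delta=(d\times\dot d)\times\delta+\frac w2\bigl(d-\inner qd q\bigr)-\frac{(\mathrm I-qq^T)A^*E}{\lambda}.
\]
Since $\inner qd=1-\abs\delta^2/2\ge0$, we have
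\[
\inner{\delta}{d-\inner qd q}=\inner qd^2-1\le-\abs\delta^2/2,
\]
and therefore
\[
\inner\delta{\dot\delta}\le-\frac w4\abs\delta^2+2M\abs\delta\abs E .
\]
An interval $[t',t]\subset[s,\infty)$ contains at least $(t-t')/\varepsilon-2$ of the $I_n$, and $\int_{I_n}w\ge1/2$ for each of them. So $\int_{t'}^tw\ge(t-t')/(2\varepsilon)-1$. As $\delta(s)=0$,
\[
\abs{\delta(t)}\le4M\int_s^t\exp\Bigl(-\frac{t-t'}{8\varepsilon}\Bigr)\abs{E(t')}\,dt' .
\]
Hence $\sup\abs\delta+\norm\delta\le C\varepsilon$ on $[s,T)$.

We next bound $E$. The variable $F:=E-\lambda AX$ satisfies
\begin{align*}
\dot F&=u\times F-KF+f,\\
f&:=\lambda A\delta+\lambda(u\times AX-KAX)-\dot\lambda AX .
\end{align*}
Since $\lambda\le1$ and $\abs{\dot\lambda}\le M$, we have $\abs f\le C(\abs\delta+\abs X)$. Also $\abs{F(s)}\le M\varepsilon$. By~\eqref{eq:filter}, $\sup\abs F+\norm F\le C\varepsilon$, and the same bound follows for $E$. Then~\eqref{eq:V} gives
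\[
\lambda^2=V-\abs E^2\ge1-2k_+\norm E^2-\abs E^2\ge1-C\varepsilon^2 .
\]
For small $\varepsilon$, we thus have $\lambda\ge3/4$ and $\abs\delta\le1/2$ on $[s,T)$. This forces $T=\infty$.

Finally, adding a multiple of $q$ to $\Omega_0$ does not change~\eqref{eq:u}. The choice
\[
\Omega:=\Omega_0+\Bigl(\sqrt{w^2-\abs{\Omega_0}^2+\inner{\Omega_0}q^2}-\inner{\Omega_0}q\Bigr)q
\]
gives $\abs\Omega=w$. On $[0,s]$, take any measurable $\Omega$ of norm $w$ and extend the solution backwards. By (a), $\abs e^2$ tends to $\lim V\ge9/16$.\qed
\end{pf}

\begin{rem}
Condition~\eqref{eq:series} involves neither the gains nor the reference vectors. No constant tuning, and no additional vector sensor, moves the limit.
\end{rem}

\begin{rem}
The same criterion holds for the bias observer of~\cite{Batista2012}, in which the first term of~\eqref{eq:obs1} is $\hat\alpha_j\times\omega_m-\alpha_j\times\hat b$. The term $u\times E$ in~\eqref{eq:E} then becomes $-(Rb)\times E$. Inequality~\eqref{eq:small} holds without any smallness assumption, with a constant depending on $\abs b$, which gives sufficiency. For necessity, take $b=0$ and delete the cross products with $u$ from the equations for $E$ and $F$ in the proof of~(c).
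\end{rem}

The attitude itself requires no condition.

\begin{cor}
Define $\tilde R$ by
\[
\tilde R^T:=\begin{pmatrix}\hat\alpha_1&\hat\alpha_2&\hat\alpha_1\times\hat\alpha_2\end{pmatrix}
\begin{pmatrix}a_1&a_2&a_1\times a_2\end{pmatrix}^{-1}.
\]
Then $\tilde R-R\to0$ for every motion and every initial state.
\end{cor}

\begin{pf}
By Theorem~\ref{th:main}(a), $R\hat\alpha_j\to a_j$. Hence $R(\hat\alpha_1\times\hat\alpha_2)\to a_1\times a_2$, and $R\tilde R^T\to\mathrm I$.\qed
\end{pf}

We now turn to convergence that is uniform in the initial time. For a given motion, define the filtered attitude matrix $P$ by $\dot P=R-P$ and $P(0)=0$. Notice that $\abs P\le1$.

\begin{thm}\label{th:uniform}
Let $k_j,l_j>0$. For every motion, the following statements are equivalent.
\begin{enumerate}
\item[(i)] There are $T,\beta>0$ such that $\int_s^{s+T}P^TP\ge\beta\,\mathrm I$ for all $s\ge0$.
\item[(ii)] There is $\gamma>0$ such that, for all solutions and $t\ge s\ge0$,
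\[
V(t)\le V(s)\exp\bigl(1+V(s)-\gamma(t-s)\bigr).
\]
\item[(iii)] The origin of \eqref{eq:E}--\eqref{eq:e} is uniformly globally asymptotically stable and locally exponentially stable.
\item[(iv)] The origin is locally uniformly attractive.
\end{enumerate}
\end{thm}

\begin{pf}
Clearly (ii) implies (iii), which implies (iv).

Assume (i). Fix an integer $N$ with $\mu\sqrt{N\beta}\ge M+1$. Put $L:=NT+1$ and $I:=[s,s+L]$. Choose $s'\in[s,s+1]$ with $\abs{E(s')}\le\norm E_I$, and put $J:=[s',s'+NT]$. The variable $F:=E-APe$ satisfies
\[
\dot F=-F+f,\qquad f:=E+u\times E-KE-AP\dot e .
\]
Here $\abs f\le C(1+\sqrt{V(s)})\abs E$ on $I$, and $\abs{F(s')}\le\norm E_I+M\abs{e(s')}$. By~\eqref{eq:filter},
\[
\mu\norm{Pe}_J\le\norm E_J+\norm F_J\le M\abs{e(s')}+C(1+\sqrt{V(s)})\norm E_I .
\]
On the other hand, $\abs{e-e(s')}\le M\sqrt L\,\norm E_I$ on $J$, so (i) gives
\[
\norm{Pe}_J\ge\sqrt{N\beta}\,\abs{e(s')}-ML\norm E_I .
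\]
By the choice of $N$, $\abs{e(s')}\le C(L+\sqrt{V(s)})\norm E_I$. Moreover $V(s)\le V(s')+2k_+\norm E_I^2$. Using~\eqref{eq:V} again, we find $c'\in(0,1]$, independent of $s$ and of the solution, such that
\[
c'V(s)\le\bigl(1+V(s)\bigr)\bigl(V(s)-V(s+L)\bigr).
\]
As in Lemma~\ref{le:decay}, $V+\log V$ therefore decreases by at least $c'$ on each interval of length $L$. This proves (ii) with $\gamma=c'/L$.

Assume (iv). There are $\rho,T>0$ such that $V(s)=\rho^2$ implies $V(s+T)\le\rho^2/4$, for every $s$. If (i) fails, there are intervals $J_n=[s_n,s_n+T]$ and unit vectors $v_n$ with $\norm{Pv_n}_{J_n}\to0$. As $\abs{\dot P}\le2$, also $\max_{J_n}\abs{Pv_n}\to0$. Since $R=\dot P+P$, the function $X_n(t):=\int_{s_n}^tRv_n$ satisfies $\max_{J_n}\abs{X_n}\to0$.

Start from $E(s_n)=0$ and $e(s_n)=\rho v_n$. The variables $F:=E-\rho AX_n$ and $\eta:=e-\rho v_n$ vanish at $s_n$, and
\[
\dot F=AR\eta+u\times E-KE,\qquad\dot\eta=-R^TA^*E .
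\]
Here $\abs u\le\rho$ and $\abs E\le\abs F+\rho M\abs{X_n}$. Gronwall's lemma gives $\eta(s_n+T)\to0$. Hence $\abs{e(s_n+T)}\to\rho$, a contradiction.\qed
\end{pf}

\begin{rem}
By Lemma~\ref{le:decay}, these statements hold as soon as every time window of some fixed length contains an interval of some fixed length $h\le1$ on which $\int\abs\omega\le1$. The rest of the motion is arbitrary. This includes the case of bounded $\omega$, that is, Theorem~1 of~\cite{MartinSarras2017a}.
\end{rem}

For bounded $\omega$ we can also determine the rate. Let $H(\bar w,\rho)$ be the supremum of the times at which $V$ first reaches $\rho^2/2$, over all motions with $\abs\omega\le\bar w$ and all solutions with $V(0)=\rho^2$.

\begin{thm}\label{th:rate}
Let $k_j,l_j>0$. If $\abs\omega\le\bar w$, then for $t\ge s\ge0$,
\begin{equation}\label{eq:rate}
V(t)\le V(s)\exp\Bigl(1+\frac{V(s)-c(t-s)}{(1+\bar w)^2}\Bigr).
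\end{equation}
For all $\bar w\ge0$ and $\rho>0$,
\[
c\,(1+\bar w^2+\rho^2)\le H(\bar w,\rho)\le C\,(1+\bar w^2+\rho^2).
\]
There is no motion for which the origin is globally exponentially stable.
\end{thm}

\begin{pf}
Summing~\eqref{eq:decay} over consecutive intervals of length $h=1/(1+\bar w)$ gives~\eqref{eq:rate}, hence the upper bound on $H$.

By~\eqref{eq:V}, $H\ge(\log2)/(2k_+)$. Next, take any motion, and let $E(0)=0$ and $\abs{e(0)}=\rho$. The vector $y_j:=a_j+E_j$ satisfies $\dot y_j=u\times y_j-k_jy_j+k_ja_j$, so $\abs{y_j}\le\abs{a_j}$. Thus $\abs E\le2M$ and $-\dot V\le8k_+M^2$. Halving $V$ then takes a time at least $\rho^2/(16k_+M^2)$. This excludes global exponential stability, and proves the lower bound on $H$ when $\bar w\le\max(2\rho,8M)$.

It remains to show $H\ge c\bar w^2$ when $\bar w>\max(2\rho,8M)$. We use a coning motion, familiar in inertial navigation, see~\cite{Goodman1958}. Put $\sigma:=2\rho/\bar w<1$. Let $z$ be a unit vector, and $S_0$ a rotation about an axis orthogonal to $z$ with $\abs{S_0-\mathrm I}=\sigma$. Define
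\[
S(\phi):=\exp(\phi z_\times)S_0\exp(-\phi z_\times),\quad q(\phi):=\frac{z-S(\phi)z}{\sigma}.
\]
Then $\abs{S-\mathrm I}=\sigma$, $\abs q=1$, $dq/d\phi=z\times q$ and $dS/d\phi=\sigma q_\times S$. Set $u:=\lambda q(\phi)$, and solve~\eqref{eq:E} together with
\[
\dot\lambda=-\inner{Aq}E,\qquad\dot\phi=\lambda/\sigma,
\]
from $(E,\lambda,\phi)=(0,\rho,0)$. The function $V=\abs E^2+\lambda^2$ again obeys~\eqref{eq:V}.

Since $\dot S=u_\times S$, the vectors $F_j:=a_j+E_j-Sa_j$ satisfy
\[
\dot F_j=u\times F_j-k_jF_j-k_j(S-\mathrm I)a_j .
\]
The bound $\abs{F_j}\le\sigma\abs{a_j}$ holds initially, and therefore at all times. Hence $\abs E\le2\sigma M\le\rho/2$. As long as $V\ge\rho^2/2$, we thus have $\rho/2\le\lambda\le\rho$. On that interval, $u$ solves~\eqref{eq:u} with
\[
\Omega:=\dot\phi\,z+\frac{q\times A^*E}{\lambda},\qquad\abs\Omega\le\frac{\bar w}2+M\le\bar w .
\]
Afterwards, set $\Omega:=0$. Until $V$ is halved, $-\dot V\le32k_+M^2\rho^2/\bar w^2$. So $H\ge\bar w^2/(64k_+M^2)$.\qed
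\end{pf}

\section{Noisy measurements}\label{sec:noise}

With exact measurements, other designs can exceed the limit~\eqref{eq:series}: one could simply differentiate the $\alpha_j$. We show that this is no longer possible once the sensors have errors of finite energy. Suppose the measurements are
\begin{equation}\label{eq:noisy}
\omega_m=\omega+b+\nu_0,\qquad y_j=\alpha_j+\nu_j,
\end{equation}
with unknown $\nu_0,\dots,\nu_p\in L^2(0,\infty)$. An \emph{estimator} is any map from the measured signals to a function $\hat b(\cdot)$. It need not be causal or finite-dimensional, and it may depend on~$w$.

One such estimator, which does not depend on $w$, uses vectors $\zeta_j$ and $3\times3$ matrices $\Phi_j$:
\begin{equation}\label{eq:est}
\begin{aligned}
\dot\zeta_j&=\zeta_j\times\omega_m-\zeta_j+y_j,\\
\dot\Phi_j&=-(\omega_m)_\times\Phi_j-\Phi_j+(y_j)_\times,\\
\dot{\hat b}&=\textstyle\sum_j\Phi_j^T(\hat\alpha_j-y_j),\qquad\hat\alpha_j:=\zeta_j-\Phi_j\hat b .
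\end{aligned}
\end{equation}

\begin{thm}\label{th:noise}
Let $w$ be a speed profile. Consider all motions with $\abs\omega\le1+w$, all constant biases, and all square-integrable errors in~\eqref{eq:noisy}.
\begin{enumerate}
\item[(a)] If \eqref{eq:series} holds, then \eqref{eq:est} gives $\hat b\to b$ and $\hat\alpha_j-\alpha_j\to0$ in all these cases, from every initial state.
\item[(b)] If \eqref{eq:series} fails, no estimator gives $\hat b\to b$ in all these cases.
\end{enumerate}
\end{thm}

\begin{pf}
(a) The vector $r_j:=\zeta_j-\Phi_jb-\alpha_j$ satisfies
\[
\dot r_j=r_j\times\omega_m-r_j+\nu_j-\nu_j\times b+\alpha_j\times\nu_0 .
\]
By~\eqref{eq:filter}, $r_j\in L^2$ and $r_j\to0$. Each column of $\Phi_j$ obeys a similar equation, whose input is the sum of a bounded function and an $L^2$ function. So $\Phi_j$ is bounded.

With $e:=\hat b-b$, we have $\dot e=\sum_j\Phi_j^T(r_j-\nu_j-\Phi_je)$. Hence
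\[
\frac d{dt}\abs e^2\le\sum_j\bigl(\abs{r_j-\nu_j}^2-\abs{\Phi_je}^2\bigr).
\]
It follows that $\abs e$ has a finite limit, that $\Phi_je\in L^2$, and that $\dot e\in L^2$.

Put $G_j:=-R\Phi_je$. Differentiation gives $\dot G=ARe+f$, with
\[
f_j:=R\bigl((b+\nu_0)\times\Phi_je+\Phi_je-\nu_j\times e-\Phi_j\dot e\bigr).
\]
Both $G$ and $f$ are in $L^2(0,\infty)$. Since $\int_{I_n}\abs\omega\le1$, Lemma~\ref{le:trace} applies on each $I_n$, with $A$ defined by any choice of weights $l_j$. Summing,
\[
\sum_n\tau_n^3\max_{I_n}\abs e^2\le C\bigl(\norm G^2+\norm f^2+\norm{\dot e}^2\bigr)<\infty .
\]
By~\eqref{eq:series}, the limit of $\abs e$ is zero. Finally, $\hat\alpha_j-\alpha_j=r_j-\Phi_je\to0$.

(b) We exhibit two cases with the same measurements and different biases. Take $d$ and $X$ from Lemma~\ref{le:steer}. Define $R$ by $\dot R=(d\times\dot d)_\times R$ and $R(0)=\mathrm I$. Then $\abs\omega\le w/2$, and $Rv=d$ for the unit vector $v:=d(0)$. The first case is this motion, with zero bias and no errors.

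The second case has the motion $\bar R:=\exp(-X_\times)R$ and the bias $v$. By the formula for the derivative of the exponential, its angular velocity is
\[
\bar\omega=\omega+R^T\xi,\qquad\xi:=-\int_0^1\exp(\theta X_\times)\,d\ \mathrm d\theta .
\]
We have $\abs\xi\le1$, so $\abs{\bar\omega}\le1+w$. Also $\abs{\xi+d}\le\abs X/2$ and $\abs{R-\bar R}\le\abs X$. The errors
\[
\nu_0:=-R^T(\xi+d),\qquad\nu_j:=(R-\bar R)^Ta_j
\]
are therefore square-integrable. They give $\bar\omega+v+\nu_0=\omega$ and $\bar R^Ta_j+\nu_j=R^Ta_j$. An estimator thus returns the same $\hat b$ in both cases, and $\hat b$ cannot tend both to $0$ and to $v$.\qed
\end{pf}

\begin{rem}
Part (a) concerns the estimator~\eqref{eq:est}, which has $12p+3$ states. We do not claim that the smaller observer \eqref{eq:obs1}--\eqref{eq:obs2} tolerates such errors up to the same limit.
\end{rem}

\section{Examples}\label{sec:examples}

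Suppose $w$ is nondecreasing. Then $\tau_n$ is nonincreasing, and $\tau_{n+1}\le1/(1+w)\le\tau_{n-1}$ on $I_n$ for $n\ge1$. Hence
\[
\tau_{n+1}^3\le\int_{I_n}\frac{dt}{(1+w)^2}\le\tau_{n-1}^3 ,
\]
and \eqref{eq:series} is equivalent to
\begin{equation}\label{eq:integral}
\int_0^\infty\frac{dt}{(1+w)^2}=\infty .
\end{equation}
For $\abs\omega\le w$, Theorem~\ref{th:main}(b) then yields
\[
V(t)\le V(0)\exp\Bigl(1+V(0)-c\int_0^t\frac{dt'}{(1+w)^2}\Bigr).
\]
Growth like $\sqrt{t\log t}$ is admissible, while growth like $\sqrt t\,\log t$ is not. A rigid body driven with bounded power has kinetic energy $O(t)$, so $\abs\omega=O(\sqrt t)$. Its error tends to zero at least like a negative power of~$t$.

Without monotonicity, \eqref{eq:integral} is not sufficient. Take $\tau_n=(n+1)^{-1/2}$, and let $w$ vanish on the first half of each $I_n$. Then \eqref{eq:integral} holds and \eqref{eq:series} fails.

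The motion in Theorem~\ref{th:main}(c) was built by feedback from the error. For nondecreasing $w$, a plain spin is already a counterexample.

\begin{prop}
Let $k_j,l_j>0$, and let $\omega=wz$, where $z$ is a constant unit vector and $w$ is a nondecreasing speed profile. The origin of \eqref{eq:E}--\eqref{eq:e} is globally asymptotically stable if and only if \eqref{eq:integral} holds.
\end{prop}

\begin{pf}
Sufficiency follows from Theorem~\ref{th:main}. Suppose \eqref{eq:integral} fails, so that $w\to\infty$. Put $\theta(t):=\int_0^tw$ and $\Pi:=\mathrm I-zz^T$. Then $\bar z:=Rz$ is constant, and $R\Pi=R(0)(\cos\theta\,\Pi+\sin\theta\,z_\times)$. By the second mean value theorem, the improper integral $Y(t):=-\int_t^\infty R\Pi$ converges, and $\abs{Y(t)}\le4/w(t)$ for large $t$. So $\varepsilon:=\abs{Y(s)}+\norm Y_{[s,\infty)}$ tends to $0$ as $s\to\infty$.

Start from $E(s)=0$ and $e(s)\perp z$, with $\abs{e(s)}=\rho\in(0,1]$. Put $F:=E-AYe$ and $\chi:=\inner ze$. Since $u=R\Pi e+\chi\bar z$,
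\[
\dot F=\chi A\bar z-KF+f_1,\qquad\dot\chi=-\inner{A\bar z}F+f_2,
\]
where $f_1:=u\times E-KAYe-AY\dot e$ and $f_2:=-\inner{A\bar z}{AYe}$. For $t\ge s$ we have $\abs{f_1}+\abs{f_2}\le\rho\abs F+C\rho\abs Y$.

Without $f_1$ and $f_2$, this system is linear and time-invariant. It is exponentially stable, by LaSalle's principle applied to $\abs F^2+\chi^2$, because $A\bar z\ne0$. Hence there is $C'$, independent of $s$, $t$ and $\rho$, such that
\[
\norm F_{[s,t]}\le C'\rho\bigl(\varepsilon+\norm F_{[s,t]}\bigr).
\]
For $\rho\le1/(2C')$, we obtain $\norm E_{[s,\infty)}\le(2C'+M)\rho\varepsilon$. By~\eqref{eq:V}, $V\ge\rho^2/2$ for all $t\ge s$ if $s$ is large enough. Extending this solution back to $t=0$ concludes the proof.\qed
\end{pf}

In particular, a constant nonzero torque about a principal axis, applied from rest, gives $w$ proportional to $t$. Along this motion the attitude estimate converges from every initial state, but the bias estimate does not, whatever the gains.

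\section{Conclusion}\label{sec:conclusions}

For the observer of~\cite{MartinSarras2017a} with exact measurements, the boundedness of the angular velocity can be replaced by the condition $\sum\tau_n^3=\infty$, and by no weaker condition on the speed. Uniform convergence is equivalent to persistent excitation of the filtered attitude. Under a constant speed bound, the worst-case half-life grows quadratically with both the speed and the initial error. With square-integrable sensor errors, the same series marks the limit of bias estimation by any method. Whether a nine-state observer can reach this limit in the presence of such errors is left open.

\end{document}
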